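# Counting Prophecies in Planning-Based Hyperproperty Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperLTL verification reduces soundly to non-deterministic planning. The reduction becomes complete when the agents may consult prophecies, which are Boolean predictions about the remainder of previously quantified executions. Each prophecy adds a fluent to the planning problem. We determine how many are needed, in the worst case, for a fixed formula on systems with $n$ locations. For $\forall^*\exists^*$ formulas, the answer is $\Theta(\log^2 n/\log\log n)$. Already for $\forall\exists$ safety formulas, the known bounds were $\Omega(\log n)$ and $O(n)$. For $\forall\exists\forall$ formulas with a safety or reachability body, the answer is $\Theta(n^2/\log n)$. For $b\ge4$ quantifier blocks, the first of them universal, it is a tower of $b-3$ exponentials over $n^{\Theta(1)}$. In particular, full HyperLTL has no complete prophecy construction of elementary size. The lower bounds are unconditional and allow arbitrary languages as prophecies. The upper bounds use $\omega$-regular prophecies and concern their number, not the size of their automata.

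## 1 Introduction

Hyperproperties relate several executions of a system, and the logic HyperLTL expresses them by quantifying over paths (Clarkson et al. 2014). Beutner and Finkbeiner (2024) verify such properties with AI planners. In this paper, we study what it costs to make their method complete.

**Planning and Prophecies.** In their encoding, an agent builds each existentially quantified path step by step, and non-determinism builds the universally quantified ones. A plan proves the formula, but a true formula may have no plan. Consider

$$\forall\pi.\,\exists\pi'.\ (\mathsf X\,a_{\pi'})\leftrightarrow(\mathsf{XX}\,a_\pi).$$

The agent must decide on $a_{\pi'}$ before it sees the value that it has to copy. Remark 1 of their paper proposes *prophecies* as the remedy. A prophecy is a property of the future, here $\mathsf{XX}\,a_\pi$, whose truth value is revealed in every step.

Finitely many prophecies always suffice (Beutner and Finkbeiner 2022; Winter and Zimmermann 2025). However, the attraction of the planning encoding is its small factored description, and every prophecy is one more fluent. We therefore ask how few prophecies suffice if they are chosen optimally for the given system and formula.

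**The Cost of Prophecies.** Table 1 gives the answer. For one quantifier alternation, neither of the known bounds is tight. Polylogarithmically many prophecies suffice, but their joint value must range over superpolynomially many possibilities. From $\forall\exists\forall\exists$ onwards, there are instances on which no choice of prophecies keeps the factored encoding polynomial.

| Prefix | Planning model | Bodies | Number of prophecies |
|---|---|---|---|
| $\forall^+\exists^+$ | fully observable (FOND) | LTL | $\Theta(\log^2 n/\log\log n)$ |
| $\forall^+\exists^+\forall$ | partially observable (POND) | safety, reachability | $\Theta(n^2/\log n)$ |
| $\forall^+\exists^+\forall^+$ | POND | LTL | $n^{\Theta(1)}$ |
| $\forall^+\exists^+\cdots$ with $b\ge4$ blocks | multi-agent | LTL | $\exp_{b-3}(n^{\Theta(1)})$ |

*Table 1: Worst-case bounds for systems with $n$ locations, where $\exp_j$ is the $j$-fold exponential. Each upper bound holds for every fixed formula of the class. Each lower bound is attained by a fixed safety formula and by a fixed reachability formula.*

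## 2 High-Level Overview

A prophecy depends only on the current suffix. Two executions that differ at the start and agree afterwards thus receive the same prophecy values from some point on. Both of our bounds come from analyzing this restriction.

**Why Many Prophecies Are Needed.** Let the universal path spell a $W$-bit address, followed by a sequence of lookup tables. On entering a table, the agent must predict the $W$-bit entry that the address selects. Prophecies evaluated after the address cannot depend on it, so they must serve all addresses at once. If each table is $W^3$ times longer than its predecessor, they have too little time to do so. Most of the information must then be delivered while the address is being read. There is room for $\Omega(W/\log W)$ tables, and an entropy argument shows that their costs add up to $\Omega(W^2/\log W)$ prophecies.

The quantifier prefix determines how large $W$ can be. We reach $W=\Theta(\log n)$ with $\forall\exists$, $W=\Theta(n)$ with $\forall\exists\forall$, and one further exponential with each further block.

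**Why Few Prophecies Suffice.** An agent has to construct an accepting run of an automaton with, say, $N$ states. The usual prophecies report, for each state, whether it accepts the current suffix. Consecutive reports are highly redundant, because each follows from the next one and a single letter. We show that a hash of $O(\log N)$ bits per step conveys the same information after a start-up phase of roughly $N$ steps. To get through this phase, the agent is told the states of one accepting run at $O(\log N/\log\log N)$ checkpoints. These checkpoints dominate the cost, and they correspond to the tables of the lower bound.

## 3 Related Work

**Prophecies for HyperLTL.** Prophecy variables are due to Abadi and Lamport (1991) and were applied to HyperLTL by Coenen et al. (2019). The closest work to ours is that of Beutner and Finkbeiner (2022), who prove completeness for $\forall^*\exists^*$ formulas. For a fixed $\forall\exists$ safety formula, their construction uses $O(n)$ prophecies, and their Proposition 1 gives an $\Omega(\log n)$ lower bound. We improve both bounds.

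Beutner and Finkbeiner (2025) study prophecies under partial information and show that $\exists^*\forall^*$ formulas need none. Winter and Zimmermann (2025) prove completeness for arbitrary prefixes, using repeated complementation. In the conclusion of their arXiv version, they note that prophecies of elementary size would not contradict any complexity lower bound, since solving the resulting games is itself non-elementary. Our lower bound excludes such prophecies. Kuske, Winter, and Zimmermann (2026) extend the method to visibly pushdown specifications.

**Techniques.** Our proofs reuse several ideas. Nested counters are due to Stockmeyer (1974), and underlie the known complexity lower bounds for HyperLTL (Rabe 2016). Preferring successors that reach an accepting state early follows Beutner and Finkbeiner (2022), and backward-deterministic descriptions of Büchi automata go back to Carton and Michel (2003). Crespi Reghizzi and San Pietro (2012) spread the code of a state over many positions. Our hash is a form of random binning (Slepian and Wolf 1973), with periodic words treated separately as in symbolic dynamics (Krieger 1982). Sending letters at geometrically growing offsets resembles pyramid broadcasting (Viswanathan and Imielinski 1996).

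## 4 Preliminaries

Positions start at $0$. For a word $x$, we write $x[s,t)$ for the factor $x(s)\cdots x(t-1)$ and $x_{\ge t}$ for the suffix from position $t$. Logarithms are binary. We set $\exp_0(z):=z$ and $\exp_{j+1}(z):=2^{\exp_j(z)}$.

### 4.1 Transition Systems and HyperLTL

A transition system over a finite set $AP$ of propositions is a tuple $\mathcal T=(L,l_{init},\mathbb D,\kappa,\ell)$. It has finite sets $L$ of locations and $\mathbb D$ of directions, a transition function $\kappa:L\times\mathbb D\to L$, and a labeling $\ell:L\to2^{AP}$. A *path* is an infinite sequence of locations that starts in $l_{init}$ and follows $\kappa$. Its *trace* is its sequence of labels.

A HyperLTL formula has the form $\varphi=\mathbb Q_1\pi_1\ldots\mathbb Q_k\pi_k.\,\psi$. The quantifiers range over the paths of $\mathcal T$. The body $\psi$ is an LTL formula over atoms $a_{\pi_i}$ and is evaluated synchronously on the traces. We call $\varphi$ a *reachability* (respectively, *safety*) formula if $\psi$ is recognized by a deterministic finite automaton that accepts iff it eventually (respectively, never) visits a marked state.

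A *block* is a maximal sequence of quantifiers of the same kind. The *rank* of a prefix is its number of blocks, not counting a leading existential block. Throughout, $AP$ is fixed together with the formula, and hidden constants may depend on both.

### 4.2 Automata

We use non-deterministic Büchi automata (NBAs) with a single initial state, and three standard effective constructions:

- Every LTL formula has an equivalent NBA (Vardi and Wolper 1994).
- An NBA with $N$ states has a complement NBA with $2^{O(N\log N)}$ states (Safra 1988).
- Every language of infinite words definable in monadic second-order logic (MSO) is $\omega$-regular (Büchi 1962).

### 4.3 Planning with Prophecies

**Definition 1.** A *prophecy family* $\Xi$ for $\varphi$ contains, for each universally quantified $\pi_i$, a finite set $\Xi_i$ of languages of infinite words over $(2^{AP})^i$. Its size is $|\Xi|:=\sum_i|\Xi_i|$. On paths $p_1,\ldots,p_i$ with joint trace $x$, the *value* of $\xi\in\Xi_i$ in step $t$ is the truth value of $x_{\ge t}\in\xi$.

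There is one agent $j$ for each existentially quantified $\pi_j$. In step $t$, it observes $p_1(t),\ldots,p_j(t)$ and the values of all prophecies in the sets $\Xi_i$ with $i<j$. Its *policy* maps the history of observations to a direction $d$, and $p_j(t+1):=\kappa(p_j(t),d)$. A joint policy is a *$\Xi$-plan* if, for every choice of the universally quantified paths, the resulting paths satisfy $\psi$.

The path $p_j$ built by agent $j$ depends only on $p_1,\ldots,p_{j-1}$. The resulting paths are therefore well defined, and a $\Xi$-plan provides Skolem functions that witness $\mathcal T\models\varphi$. For empty $\Xi$, we recover the strong plans (for reachability) and strong cyclic plans (for safety) of Beutner and Finkbeiner (2024).

In a planning instance, each prophecy becomes a fluent that is set non-deterministically in every state, including the initial one. The temporally extended goal requires $\psi$ whenever these fluents always carry the correct values. The executions on which they do are exactly those of Definition 1.

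## 5 The Number of Prophecies

We present the lower bound in Section 5.1 and the upper bound in Section 5.2. We then discuss their consequences for planning.

### 5.1 Lower Bound

We first isolate the task that makes prophecies expensive.

**Definition 2.** Let $W\ge4$ be a power of two and $\Gamma_1:=\{0,1,*\}\times\{0,1\}\times\{0,1\}$. The three tracks of a word $x\in\Gamma_1^\omega$ are its *pattern*, *data*, and *end flag*. We divide words into *rows* of length $W$. The *address* of $x$ is the data of row $0$. A row is *selected* if its pattern agrees with the address wherever the pattern is not $*$.

We call $x$ a *table* if its end flag is set exactly once, at the last position of one of the first $2^W$ rows, and all later letters are $(*,0,0)$. The rows of a table are those up to the end flag. A word $\gamma\in\{0,1\}^\omega$ is *correct* for a table if row $i$ of $\gamma$ equals the data of the first selected row $i'\ge i$ of the table, whenever there is one.

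An *$m$-bit predictor* consists of arbitrary functions $P_{-1},P_0,P_1,\ldots:\Gamma_1^\omega\to\{0,1\}^m$ and a rule that determines $\gamma(t)$ from

$$P_{-1}(x)\qquad\text{and}\qquad\big(x(s),P_s(x_{\ge s})\big)_{0\le s\le t},$$

such that $\gamma$ is correct for every table $x$.

A predictor must always announce the data of the next selected row. Its hints may depend on the current time, but not on earlier letters.

**Example 1.** Let $W=4$ and let the address be $0110$. If rows $1$ and $2$ have the patterns $1{*}{*}{*}$ and $01{*}{*}$, then row $2$ is selected and row $1$ is not. The predictor must write the data of row $2$ while it reads row $1$.

**Lemma 1.** *Every $m$-bit predictor for width $W$ satisfies $m\ge\frac W8\left\lfloor\frac{W}{5\log W}\right\rfloor$.*

The proof is in Appendix A. Expressing the task in HyperLTL gives our first main result.

**Theorem 1.** *For every quantifier prefix of rank $b\ge2$, there is a safety formula $\varphi$ with this prefix for which the following holds. For all large $n$, there is a system $\mathcal T\models\varphi$ with at most $n$ locations and $O(1)$ directions such that every family $\Xi$ that admits a $\Xi$-plan has size*

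1. *$\Omega(\log^2 n/\log\log n)$ if $b=2$,*
2. *$\Omega(n^2/\log n)$ if $b=3$,*
3. *at least $\exp_{b-3}(n^{\Omega(1)})$ if $b\ge4$.*

*The same holds with a reachability formula in place of the safety formula.*

*Proof Sketch.* The first universal path carries a table. The following existential path carries $\gamma$, together with counters that delimit the rows. The remaining quantifiers check the counters and compare adjacent rows. Every $\Xi$-plan then yields a $|\Xi|$-bit predictor, and Lemma 1 applies. Appendix B contains the full proof. ∎

Theorem 1 restricts neither the languages in $\Xi$ nor the memory of the agents. Its proof also covers the turn-based games of the earlier literature, in which an agent sees the current move of the preceding players.

### 5.2 Upper Bound

The upper bound rests on a statement about automata. We call a function $P:\Sigma^\omega\to\{0,1\}^m$ *regular* if each of its bits defines an $\omega$-regular language.

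**Lemma 2.** *Fix an alphabet $\Sigma$ and let $N\ge16$. For every NBA over $\Sigma$ with at most $N$ states, one can construct a regular function $P:\Sigma^\omega\to\{0,1\}^m$ with $m=O(\log^2N/\log\log N)$ and a strategy with the following property. The strategy chooses the state $q_{t+1}$ from $(x(s),P(x_{\ge s}))_{s\le t}$, and it produces an accepting run $q_0q_1\cdots$ on every accepted word $x$.*

**Theorem 2.** *Fix a HyperLTL formula $\varphi$ of rank $b\ge2$. For every system $\mathcal T\models\varphi$ with at most $n$ locations, one can construct a family $\Xi$ of $\omega$-regular prophecies that admits a $\Xi$-plan and has size*

1. *$O(\log^2 n/\log\log n)$ if $b=2$,*
2. *$O(n^2/\log n)$ if $b=3$, the last block is a single quantifier, and $\varphi$ is a safety or reachability formula,*
3. *at most $\exp_{b-3}(n^{O(1)})$ whenever $b\ge3$.*

*Proof Sketch.* For each existential block, we build an NBA whose accepting runs spell witnesses for that block, and apply Lemma 2. Appendix C contains the full proofs of the lemma and the theorem. ∎

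**Remark 1.** Theorem 2 bounds the number of prophecies. The automata that check them may be large, so the theorem makes no claim about the running time of a planner.

### 5.3 Factored Representation

Without prophecies, the factored encoding of a fixed formula has $O(n)$ fluents. By Theorem 1, obtaining a plan can require $2^{n^{\Omega(1)}}$ additional fluents for a fixed $\forall\exists\forall\exists$ formula. Since every elementary function is eventually dominated by $\exp_j(n^\varepsilon)$ for some $j$ and all $\varepsilon>0$, we also obtain the following.

**Corollary 1.** *No elementary function of $|\mathcal T|+|\varphi|$ bounds the number of prophecies needed to obtain a plan for all instances with $\mathcal T\models\varphi$. This holds already for safety formulas, and already for reachability formulas.*

**Remark 2.** As in the earlier work on HyperLTL, our prophecies refer only to the future. A variable that may also depend on the past can simply name the agent's next direction. On our instances, however, a large cost then appears in the automaton that checks it.

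Take the alternating prefix and the width $W$ of Appendix B. Suppose that each trace of $\pi_1$ has a unique annotation, that these annotations admit a plan, and that an NBA accepts exactly the correctly annotated traces. Consider the $2^W$ three-row tables that differ only in the data $d$ of row $2$, where row $2$ is selected and row $1$ is not. Suppose that accepting runs for $d\ne d'$ are in the same state after row $1$. Splicing the runs and using uniqueness shows that the two annotations agree up to that point. The agent then writes the same row $1$ of $\gamma$ for $d$ and $d'$, a contradiction. The NBA thus has at least $2^W$ states, and storing its state takes at least $W$ fluents. For $b\ge4$, this is again $\exp_{b-3}(n^{\Omega(1)})$.

### 5.4 FOND and POND Planning

For $\forall^*\exists^*$ formulas, which yield FOND problems, the prophecy fluents can be far fewer than the location fluents. An explicit-state encoding is affected more strongly. If the prophecies for a $\forall\exists$ formula take $V$ different joint values, they can be recoded as $\lceil\log V\rceil$ languages. Theorem 1 thus forces $V\ge n^{\Omega(\log n/\log\log n)}$, even after all unsatisfiable combinations are discarded.

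For $\forall\exists\forall$ formulas, which yield POND problems, the prophecy fluents can outnumber the location fluents by a factor of $\Omega(n/\log n)$.

## 6 Conclusion

We have determined the worst-case number of prophecies that planning-based verification needs for a fixed HyperLTL formula. The bounds match up to a constant factor for $\forall^*\exists^*$ formulas and for $\forall\exists\forall$ safety and reachability formulas. For every rank $b\ge3$, they match up to the polynomial at the top of the tower. Polynomially many prophecies suffice for every formula with a given prefix exactly when that prefix has rank at most three. It remains open whether the optimal number can be attained with automata as small as those of the known constructions.

## A Proof of Lemma 1

Put $g:=\log W$ and $R:=\lfloor W/(5g)\rfloor$. We must show $m\ge RW/8$, so we may assume $R\ge1$ and $m<W^2$. We write $H$ for Shannon entropy and $I$ for mutual information.

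**Random Tables.** For $1\le r\le R$, *segment* $r$ consists of $N_r:=W^{3r+1}$ rows, one for each $v\in\{0,1\}^{(3r+1)g}$, in lexicographic order. The pattern of the row for $v$ is $v$, padded with $*$ to length $W$. The data $Y_r$ of the segment consists of $WN_r$ uniformly random bits, and all data bits of all segments are independent.

For $u\in\{0,1\}^W$, let $x^u$ consist of a row with pattern $*^W$ and data $u$, followed by segments $1,\ldots,R$, with the end flag at the last position and the padding of Definition 2. All $x^u$ use the same random segments. Each $x^u$ is a table, because its number of rows is at most

$$2N_R=2^{(3R+1)g+1}\le2^{5Rg}\le2^W.$$

Every segment has exactly one selected row. The predictor must write the data of that row during the first row of the segment.

**Shared Information.** For $s\ge W$, the pair $(x^u(s),P_s(x^u_{\ge s}))$ does not depend on $u$. Let $Z_r$ list these pairs from $s=W$ to the end of the first row of segment $r$. Let $Z_{R+1}$ list them to the end of the table. Then $Z_{r+1}$ determines both $Z_r$ and $Y_r$.

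For $r\le R$, the list $Z_r$ covers $W(1+N_1+\cdots+N_{r-1})\le2N_r/W^2$ positions. It is determined by $Y_1,\ldots,Y_{r-1}$ and at most $m+1\le W^2$ further bits per position, hence at most $2N_r$ further bits in total. Since $Y_r$ is independent of $Y_1,\ldots,Y_{r-1}$, we get

$$H(Y_r\mid Z_r)\ \ge\ WN_r-2N_r\ \ge\ WN_r/2.\tag{1}$$

**Grouping Addresses.** For $a\in\{0,1\}^{W-g}$, the *group* of $a$ consists of the $W$ addresses $va$ with $v\in\{0,1\}^g$. These addresses select $W$ distinct rows of segment $r$. We call this set of rows a *page* and write $Y_{r,a}$ for its data.

The distinct pages partition segment $r$ into $N_r/W$ parts, and each page belongs to equally many $a$. By (1) and the subadditivity of entropy, the average of $H(Y_{r,a}\mid Z_r)$ over all $a$ is at least $W^2/2$. Summing over $r$, we can fix one $a$ with

$$\sum_{r=1}^RH(Y_{r,a}\mid Z_r)\ \ge\ RW^2/2.\tag{2}$$

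**Information Specific to a Group.** Let $V$ list the values $P_{-1}(x^u)$ and $P_s(x^u_{\ge s})$ for all $0\le s<W$ and all $u$ in the group of $a$. Equal suffixes give equal values. It therefore suffices to record $W$ values for $s=-1$, $2^{g-s}$ values for each $0\le s<g$, and one value for each $g\le s<W$. These are at most $4W$ values, so

$$H(V)\le4Wm.\tag{3}$$

From $V$ and $Z_r$, we can simulate the predictor on $x^u$ through the first row of segment $r$, for every $u$ in the group. Hence $Y_{r,a}$ is a function of $(V,Z_r)$. It is also a function of $Z_{r+1}$. As $Z_{r+1}$ determines $Z_r$, it follows that

$$
\begin{aligned}
H(V\mid Z_r)-H(V\mid Z_{r+1})&=I(V;Z_{r+1}\mid Z_r)\\
&\ge I(V;Y_{r,a}\mid Z_r)=H(Y_{r,a}\mid Z_r).
\end{aligned}
$$

Summed over $r$, the left-hand side telescopes to at most $H(V)$. With (2) and (3), we obtain $4Wm\ge RW^2/2$, that is, $m\ge RW/8$. ∎

## B Proof of Theorem 1

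We first treat the alternating prefix $\forall\pi_1\exists\pi_2\cdots\mathbb Q_b\pi_b$. Let $w\ge4$ be a power of two, and define

$$h:=\max(1,b-2),\qquad w_1:=w,\qquad w_{j+1}:=w_j2^{w_j},\qquad W:=w_h.$$

Then $W$ is a power of two and $W\ge\exp_{h-1}(w)$.

**Witness Words.** A letter of the alphabet $\Gamma_2$ has the following Boolean tracks: row ends $e_1,\ldots,e_{h+1}$, counters $c_1,c_1',\ldots,c_h,c_h'$, an address copy $u$, and guesses $\gamma,\gamma'$.

For $x\in\Gamma_1^\omega$ and $z\in\Gamma_2^\omega$, the *cut* is the first position at which the end flag of $x$ or the track $e_{h+1}$ of $z$ is set. If the cut exists, we consider the finite word up to and including it. We split this word after every position at which $e_j$ is set. The pieces that end in such a position are its *$j$-rows*, so an unfinished last piece is not a $j$-row.

We write $\mathit{row}_j(s,t)$ if positions $s$ and $t$ lie in the same $j$-row, and $\mathit{next}_j(s,t)$ if $s$ lies in a $j$-row and $t$ in the following $j$-row. Let $\mathit{eq}_1(s,t)$ mean $t-s\equiv0\pmod w$, and let $\mathit{eq}_{j+1}(s,t)$ be

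$$\mathit{eq}_j(s,t)\wedge\forall s',t'.\,\big(\mathit{row}_j(s,s')\wedge\mathit{row}_j(t,t')\wedge\mathit{eq}_j(s',t')\to c_j(s')=c_j(t')\big).$$

We read the counters on a $j$-row as binary numbers, least significant bit first. We call $z$ a *witness* for $x$ if the cut exists and the finite word satisfies the following conditions.

- **(C1)** The track $e_1$ is set exactly at the positions congruent to $-1$ modulo $w$.
- **(C2)** For each $j\le h$, we have $c_j=0$ on the first $j$-row, and $c_j'=c_j+1$ (with wrap-around) on every $j$-row. The track $e_{j+1}$ is set exactly at the ends of those $j$-rows on which all bits of $c_j$ are $1$.
- **(C3)** On the first $h$-row, $u$ equals the data. On each $h$-row whose pattern agrees with $u$, $\gamma$ equals the data. On each other $h$-row, $\gamma'=\gamma$.
- **(C4)** For each $j\le h$ and all $s,t$ with $\mathit{next}_j(s,t)\wedge\mathit{eq}_j(s,t)$, we have $c_j(t)=c_j'(s)$. For $j=h$, we also have $u(t)=u(s)$ and $\gamma(t)=\gamma'(s)$.

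Conditions on rows that do not exist are vacuous.

**Claim 1.** *Every $x\in\Gamma_1^\omega$ has a witness. If $x$ is a table of width $W$, then the track $\gamma$ of every witness is correct for $x$.*

*Proof.* Call $e_j$ *standard* if it is set exactly at the positions congruent to $-1$ modulo $w_j$. Call $c_j$ standard if it equals $i\bmod2^{w_j}$ on the $j$-row with index $i$, for all $i$.

Suppose that $e_1,\ldots,e_j$ and $c_1,\ldots,c_{j-1}$ are standard. For positions $s,t$ in $j$-rows, $\mathit{eq}_j(s,t)$ then holds iff $s\equiv t\pmod{w_j}$. This follows by induction on $j$, because $s\equiv t\pmod{w_{j+1}}$ iff $s\equiv t\pmod{w_j}$ and $\lfloor s/w_j\rfloor\equiv\lfloor t/w_j\rfloor\pmod{2^{w_j}}$. The premise of (C4) for $j$ thus says that $s$ and $t$ lie in $j$-rows and $t=s+w_j$.

For the first statement, take all $e_j$ and $c_j$ standard, set $c_j':=c_j+1$, and repeat the address on $u$. On each row, let $\gamma$ be the data of the first selected row of $x$ at or after it, or $0^W$ if there is none. Let $\gamma'$ be the value of $\gamma$ on the next row. The cut occurs by position $w_{h+1}-1$, and (C1)–(C4) hold wherever it occurs.

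For the second statement, take any witness. By (C1), $e_1$ is standard. If $e_1,\ldots,e_j$ and $c_1,\ldots,c_{j-1}$ are standard, then (C2) and (C4) force $c_j$ and $e_{j+1}$ to be standard. In particular, $e_{h+1}$ is not set before position $W2^W-1$, so the cut is the end of the table. By (C3) and (C4), $u$ is the address on every row. Moreover, $\gamma$ equals the data on each selected row and is copied from each unselected row to the next. Hence $\gamma$ is correct. ∎

**Checking Witnesses.** We construct alphabets $\Gamma_3,\ldots,\Gamma_b$ that do not depend on $w$, and a deterministic automaton $\mathcal M$ over $\Gamma:=\Gamma_1\times\cdots\times\Gamma_b$. It enters one of two sinks, $\mathit{acc}$ or $\mathit{rej}$, exactly when it reads the letter at the cut. Whenever $x$ and $z$ have a cut, it will satisfy

$$z\text{ is a witness for }x\iff\mathbb Q_3z_3\in\Gamma_3^\omega\cdots\mathbb Q_bz_b\in\Gamma_b^\omega.\ \mathcal M\text{ reaches }\mathit{acc}\text{ on }(x,z,z_3,\ldots,z_b).\tag{4}$$

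For $b=2$, we have $h=1$, and $\mathcal M$ checks (C1)–(C4) directly. It stores the position modulo $w$, the last $w$ letters, and a constant number of flags. This takes $2^{O(w)}$ states.

For $b\ge3$, we write the conditions as a first-order sentence over positions. Condition (C1) is equivalent to the following statement: for all $s\le t$, if $s=0$ or $e_1(s-1)$ is set, and if $e_1$ is unset on $[s,t)$, then $e_1(t)$ is set iff $t-s\equiv-1\pmod w$.

We treat the premise of this statement, the conditions (C2) and (C3), the relations $\mathit{row}_j$ and $\mathit{next}_j$, and tests of track bits as atoms. On words in which the relevant positions are marked, each of these atoms is decided by a deterministic automaton that does not depend on $w$. The only other atoms are congruences for $t-s$ modulo $w$. They require one automaton with $O(w)$ states for each pair of variables involved.

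Let $\Pi_j$ denote the formulas that have a prenex form with $j$ quantifier blocks, the first one universal. The formula $\mathit{eq}_1$ is quantifier-free, and by induction $\mathit{eq}_j\in\Pi_{j-1}$. The conjunction of (C1)–(C4) is therefore in $\Pi_h$, where $h=b-2$, and the shape of its prenex form does not depend on $w$. For $b=3$, one universally quantified pair $s,t$ suffices for the whole conjunction.

We number the blocks of the prenex form $3,\ldots,b$, and give $\Gamma_i$ one bit for each variable of block $i$. A variable denotes the first position at which its bit is set, or the cut if the bit is not set earlier. Thus every word over $\Gamma_i$ denotes a tuple of positions, and every tuple is denoted by some word. The automaton $\mathcal M$ runs the automata for the atoms in parallel and evaluates the quantifier-free part at the cut. It satisfies (4), and it has $O(w)$ states for $b=3$ and $w^{O(1)}$ states for $b\ge4$.

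**The System.** We add to $\mathcal M$ an unreachable sink $\mathit{idle}$, and write $\delta$ for the transition function and $q_0$ for the initial state. The system $\mathcal T_w$ has the location $l_{init}$ and the locations $(\alpha,q)$, where $\alpha\in\Gamma$ and $q$ is a state of $\mathcal M$. Its directions are $\Gamma\times\{0,1\}$, and

$$
\begin{aligned}
\kappa(l_{init},(\alpha,0))&:=(\alpha,\mathit{idle}),\\
\kappa(l_{init},(\alpha,1))&:=(\alpha,\delta(q_0,\alpha)),\\
\kappa((\beta,q),(\alpha,\cdot))&:=(\alpha,\delta(q,\alpha)).
\end{aligned}
$$

The label of $(\alpha,q)$ encodes $\alpha$ and indicates whether $q$ is $\mathit{idle}$, $\mathit{acc}$, or $\mathit{rej}$. The label of $l_{init}$ is empty. A path carries an arbitrary word over $\Gamma$, with letter $t$ in step $t+1$, and it either idles or runs $\mathcal M$ on that word.

**The Formula.** Let $\mathit{copy}$ be the propositional formula stating that $\pi_b$ is not idle and that, for every $i<b$, the $\Gamma_i$-components of $\pi_b$ and $\pi_i$ agree. We use the following bodies, none of which depends on $w$.

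| | safety | reachability |
|---|---|---|
| $\mathbb Q_b=\exists$ | $\mathsf{XG}(\mathit{copy}\wedge\neg\mathit{rej}_{\pi_b})$ | $\mathsf X(\mathit{copy}\ \mathsf U\ (\mathit{copy}\wedge\mathit{acc}_{\pi_b}))$ |
| $\mathbb Q_b=\forall$ | $\mathsf X\neg(\mathit{copy}\ \mathsf U\ (\mathit{copy}\wedge\mathit{rej}_{\pi_b}))$ | $\mathsf{XF}(\neg\mathit{copy}\vee\mathit{acc}_{\pi_b})$ |

Let $x$ be the $\Gamma_1$-component of $\pi_1$, $z$ the $\Gamma_2$-component of $\pi_2$, and $z_i$ the $\Gamma_i$-component of $\pi_i$ for $i\ge3$. Assume that $x$ and $z$ have a cut, and let $A$ be the statement that $\mathcal M$ reaches $\mathit{acc}$ on $(x,z,z_3,\ldots,z_b)$. Since $\mathcal M$ reaches exactly one of its sinks $\mathit{acc}$ and $\mathit{rej}$ on this word, the following hold.

- If $\mathit{copy}$ holds from step $1$ on, then each body is equivalent to $A$. Such a path $\pi_b$ exists for every choice of its $\Gamma_b$-component.
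- For an arbitrary path $\pi_b$, each body in the first line implies $A$, and $A$ implies each body in the second line.

Together with (4), this gives two facts. First, if $z$ is a witness for $x$, then some path $\pi_2$ carrying $z$ satisfies $\mathbb Q_3\pi_3\cdots\mathbb Q_b\pi_b.\,\psi$. By Claim 1, we thus have $\mathcal T_w\models\varphi$. Second, if $x$ is a table, then the cut exists, and every $\pi_2$ that satisfies this subformula carries a witness for $x$.

**From Plans to Predictors.** Take a $\Xi$-plan. For $x\in\Gamma_1^\omega$, let $\pi_1$ be the idle path that carries $x$ and has fixed letters in all other components. The policies of the later agents are Skolem functions, so the path built by agent $2$ satisfies $\mathbb Q_3\pi_3\cdots\mathbb Q_b\pi_b.\,\psi$. If $x$ is a table, this path carries a witness, and hence a correct word $\gamma$.

The prophecy values that agent $2$ sees in step $0$ are a function $P_{-1}(x)$. The values in step $s+1$ are a function $P_s(x_{\ge s})$, and the location of $\pi_1$ in that step is determined by $x(s)$. The agent chooses $\gamma(t)$ in step $t$, so its policy defines a $|\Xi|$-bit predictor for width $W$. This remains true if the agent may see step $t+1$ of $\pi_1$ and its prophecies before choosing, as in a turn-based game.

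For an arbitrary prefix of rank $b$, let $\pi_1,\ldots,\pi_b$ be the first variables of the $b$ counted blocks, and leave all other variables unused. We fix the other paths of the first universal block arbitrarily. The paths of a leading existential block are fixed by the plan. Apart from $\pi_1$, all paths quantified before $\pi_2$ are then independent of $x$. Their suffixes depend only on the step, so they can be absorbed into the functions $P_s$, and we again obtain a predictor.

**Sizes.** By Lemma 1, $|\Xi|=\Omega(W^2/\log W)$. We choose $w$ as the largest power of two for which our bound on the number of locations is at most $n$. For $b=2$, this gives $W=w=\Omega(\log n)$. For $b=3$, it gives $W=w=\Omega(n)$. For $b\ge4$, it gives $w=n^{\Omega(1)}$ and $W\ge\exp_{b-3}(w)$. The three bounds follow. ∎

## C Proofs of Lemma 2 and Theorem 2

### C.1 Proof of Lemma 2

Let $F$ be the set of accepting states. Let $\lambda\ge2$ be the least power of two with $\lambda\ge\sqrt{\log N}$, and let $R$ be least such that $K:=\lambda^R\ge N$. Then $R=O(\log N/\log\log N)$ and $\log K=O(\log N)$.

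The value $P(y)$ has four components: letters, checkpoints, a phase, and a hash. We describe them together with the behavior of the strategy on an accepted word $x$.

**Letters.** The first component lists $y(i2^j)$ for all $0\le i<2\lambda$ and $0\le j\le\log K$. By step $t$, the strategy has thus received the letters of $x$ at all positions from $i2^j$ to $i2^j+t$. If $2^j\le\min(t,K)$, these intervals cover all positions up to $(2\lambda-1)2^j+t$. Taking $2^j=\lambda^r$ and $2^j=K$ gives two facts.

- **(L1)** In step $\lambda^r$ with $r<R$, the strategy knows $x[0,\lambda^{r+1})$.
- **(L2)** In step $t\ge K$, the strategy knows $x[0,t+2K)$.

**Checkpoints.** The second component is the lexicographically least tuple of states $(s_0,\ldots,s_R)$ such that some accepting run on $y$ is in $s_r$ at time $\lambda^r$ for every $r$. If $y$ is not accepted, we use a default tuple. This component is MSO-definable and hence regular.

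The strategy uses only the tuple that it receives in step $0$. In that step, it moves to $s_0$. In step $\lambda^r$ with $r<R$, it uses (L1) to find a run from $s_r$ to $s_{r+1}$ on $x[\lambda^r,\lambda^{r+1})$, and then follows that run. At time $K$, it is in the state $s_R$, from which $x_{\ge K}$ is accepted. It remains to continue the run from there.

**Types.** Let $d(q,y)$ be the least $i$ such that some accepting run from $q$ on $y$ is in $F$ at time $i$. If there is no accepting run, let $d(q,y):=\infty$. For a letter $a$, put

$$\mu:=\min\{d(q',y)\mid q'\text{ is an }a\text{-successor of }q\},$$

where $\min\emptyset=\infty$. Then

$$d(q,ay)=\begin{cases}\infty&\text{if }\mu=\infty,\\0&\text{if }\mu<\infty\text{ and }q\in F,\\\mu+1&\text{otherwise.}\end{cases}\tag{5}$$

A *type* is a set of states with a total preorder, so there are at most $(N+1)^N$ types. The type $\tau(y)$ consists of the states $q$ with $d(q,y)<\infty$, ordered by $d(\cdot,y)$. Finiteness and comparison of these values are MSO-definable, so $\tau$ is regular. By (5), there is a computable function $\mathit{back}$ on letters and types with

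$$\tau(ay)=\mathit{back}(a,\tau(y)).$$

Suppose that the strategy knows $\tau(x_{\ge t+1})$ in every step $t\ge K$. It then picks an $x(t)$-successor that minimizes $d(\cdot,x_{\ge t+1})$. By (5), the value $d(q_t,x_{\ge t})$ stays finite, and it decreases whenever $q_t\notin F$. The run is therefore accepting. The last two components supply this knowledge.

**Phases.** If $y[0,2K)$ has no period in $\{1,\ldots,K\}$, let $c(y):=0$. Otherwise, let $p$ be its least period and

$$e(y):=\min\{i\mid y(i)\ne y(i+p)\}.$$

We set $c(y):=e(y)\bmod K$ if $e(y)$ is finite, and $c(y):=\infty$ otherwise. The third component is the *phase* $c(y)$, which is regular. If $c(y)=\infty$, then $y$ is periodic and determined by $y[0,2K)$. The *name* of $y$ is $\nu(y):=(y[0,2K),c(y))$.

**Claim 2.** *If $0<s<K$ and $\nu(y)=\nu(y_{\ge s})$, then $c(y)=\infty$.*

*Proof.* The words $y$ and $y_{\ge s}$ share their first $2K$ letters, so this prefix has period $s$. Both phases are thus computed from the same least period $p\le s$. Since $e(y)\ge2K-p>s$, we have $e(y_{\ge s})=e(y)-s$. If $e(y)$ were finite, the phases would differ. ∎

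**Hashes.** The fourth component is $\eta(\nu(y),\tau(y_{\ge K}))$ for a function $\eta$ from names and types to $\{0,1\}^\rho$. Here, $\rho$ is least such that $2^\rho>|\Sigma|^3K(N+1)^2$. This component is regular for every $\eta$. We choose $\eta$ as follows.

A *test* consists of a word $v\in\Sigma^{3K-1}$, finite phases $c_0,\ldots,c_{K-1}$, and two types $\theta_{K-1}$ and $\theta'_{K-1}$. It defines the names $\nu_i:=(v[i,i+2K),c_i)$ for $0\le i<K$. For $i<K-1$, it defines the types

$$\theta_i:=\mathit{back}(v(i+K),\theta_{i+1}),\qquad\theta'_i:=\mathit{back}(v(i+K),\theta'_{i+1}).\tag{6}$$

The test is *critical* if the names $\nu_i$ are pairwise distinct and $\theta_0\ne\theta_0'$. We say that $\eta$ *separates* the test if $\eta(\nu_i,\theta_i)\ne\eta(\nu_i,\theta_i')$ for some $i$.

In a critical test, $\theta_i\ne\theta_i'$ for all $i$, because an equality would propagate to index $0$ by (6). The $2K$ arguments of $\eta$ are therefore distinct, and a uniformly random $\eta$ fails to separate the test with probability $2^{-\rho K}$. Since $K\ge N$, the number of tests is at most

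$$|\Sigma|^{3K}K^K(N+1)^{2N}<2^{\rho K}.$$

By the union bound, some $\eta$ separates all critical tests. We fix one, which can be found by exhaustive search.

**Recovering the Type.** Let $t\ge K$ and $s:=t+1-K$. By (L2), the strategy knows $v:=x[s,t+2K)$. It has also received the phases $c_i:=c(x_{\ge s+i})$ for $0\le i<K$, so it knows the names $\nu_i=\nu(x_{\ge s+i})$.

If some $c_i$ is $\infty$, the strategy knows all of $x$, and hence $\tau(x_{\ge t+1})$. Otherwise, the names are pairwise distinct by Claim 2. The strategy then searches for a type $\theta_{K-1}$ such that, with $\theta_i$ defined by (6), the value $\eta(\nu_i,\theta_i)$ equals the hash received in step $s+i$ for every $i$.

The true types $\theta_i=\tau(x_{\ge s+i+K})$ form one solution. All solutions have the same $\theta_0$, since two solutions with different $\theta_0$ would form a critical test that $\eta$ does not separate. The strategy thus obtains $\theta_0=\tau(x_{\ge t+1})$, as required.

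**Counting Bits.** The letters take $O(\lambda\log K)=O(\log^{3/2}N)$ bits. The phase and the hash take $O(\log N)$ bits. The checkpoints take $(R+1)\lceil\log N\rceil$ bits. The total is $O(\log^2N/\log\log N)$. ∎

### C.2 Proof of Theorem 2

**The Plan.** Since $\mathcal T\models\varphi$, the agents of a leading existential block can follow fixed witness paths.

Consider any other existential block $\pi_{i+1},\ldots,\pi_j$, and let $\chi$ be the part of $\varphi$ that follows it. Let $\mathcal B$ be an NBA over $(2^{AP})^j$ that accepts the tuples of traces satisfying $\chi$ in $\mathcal T$. We form an NBA $\mathcal A$ over $(2^{AP})^i$ whose states consist of $j-i$ locations and a state of $\mathcal B$. On reading a letter, it feeds that letter and the labels of its locations to $\mathcal B$, and moves each location to a successor. Its acceptance condition is that of $\mathcal B$. The accepting runs of $\mathcal A$ spell exactly those paths for the block that make $\chi$ true.

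We apply Lemma 2 to $\mathcal A$ and let $\Xi_i$ consist of the bits of $P$. Every agent of the block observes all inputs of the strategy. It can thus simulate the strategy and choose a direction that realizes its own component of the run.

By induction over the blocks, the paths chosen for any initial sequence of blocks satisfy the rest of $\varphi$. For a universal block, this is immediate. For an existential block, the induction hypothesis says that $\mathcal A$ accepts its input, so the constructed run is accepting. After the last block, we conclude that $\psi$ holds. The policies therefore form a $\Xi$-plan.

**Sizes.** We use the quantifier elimination of Finkbeiner, Rabe, and Sánchez (2015). The body and its negation have NBAs of constant size. An existential block multiplies the size by $n^{O(1)}$, as above. A subformula that starts with a universal block is handled by complementing the NBA for its negation. By induction, a subformula with $c\ge1$ blocks has an NBA with $\exp_{c-1}(n^{O(1)})$ states if it starts with $\exists$, and with $\exp_c(n^{O(1)})$ states if it starts with $\forall$.

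Each $\chi$ has at most $b-2$ blocks. Each $\mathcal A$ thus has at most $N=\exp_{b-2}(n^{O(1)})$ states, over a fixed alphabet. For $b=2$, Lemma 2 gives $O(\log^2n/\log\log n)$ prophecies. For $b\ge3$, it gives $O(\log^2N)\le\exp_{b-3}(n^{O(1)})$ prophecies for each of a constant number of blocks. This proves items 1 and 3.

For item 2, we have $\chi=\forall\pi_k.\,\psi$, where $\psi$ has a deterministic automaton with a fixed state set $Q_\psi$. We obtain $\mathcal B$ by a subset construction on $L\times Q_\psi$. For safety, $\mathcal B$ tracks the reachable pairs and rejects when a marked state appears. For reachability, it tracks the pairs that are reachable without visiting a marked state, and accepts when this set becomes empty. The latter is correct by König's lemma. In both cases $N=2^{O(n)}$, and Lemma 2 gives $O(n^2/\log n)$ prophecies. ∎
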